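# Optimal Power Rates for Clusterwise False Discovery Rate Control: Signals of Unknown Shape in Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a spatial signal can be found under clusterwise false discovery rate (FDR) control when its shape is unknown? We study this question for nonnegative signals on a $d$-dimensional lattice in independent standard Gaussian noise. Discoveries are disjoint cubes of a chosen side $2^q$. Varying $q$ takes us from pointwise support recovery to the discovery of whole signal components.

We construct a procedure, tuned only by $q$ and the level $\alpha$, that controls the FDR in finite samples. For every signal, the expected mass it misses is at most a constant times
$$\log(e/\alpha)\Big(\sum_{j\le q}H_j^{-2}\,2^{-jd}\Big)^{-1/2},$$
where $H_j$ is $q$ plus the number of dyadic cubes of side at least $2^j$ that meet the support.

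For fixed $\alpha\le1/2$, this bound is minimax up to constants for every box-counting profile of dimension at least one, provided the components are sufficiently sparse and neither their size nor their number is too small. The critical amplitude changes form at dimension $d/2$. For the discovery of whole components, we also prove a matching lower bound for Lipschitz surfaces of every dimension other than $d/2$.

# Chapter 1. Introduction

Spatial signals take many forms. They can be compact blobs, thin sheets, filaments, or objects that look different at each magnification. An analyst rarely knows the form in advance, yet must choose how to smooth the data and which of the resulting clusters to keep.

Chouldechova [8], building on Siegmund, Zhang and Yakir [16], developed methods for controlling the fraction of reported regions that contain no signal. Her experiments showed that thinning clusters by size can raise power substantially. Her thesis closes with three questions [8, §4.2.1–4.2.2]:

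1. Which smoother and thinning rule give the most power at a given FDR?
2. How does the threshold for discovery compare with the threshold for support recovery?
3. How do the answers depend on shape in higher dimensions?

We answer these at the level of minimax rates in the Gaussian white noise model. Shape enters through one explicit sum over scales. A single procedure, built on a nonlinear smoother, attains the resulting rate without knowing the shape.

### Chapter outline

Section 1.1 sets up the problem, Section 1.2 states the results, and Section 1.3 reviews earlier work. Chapter 2 constructs and analyzes the procedure, and Chapter 3 proves the lower bounds. Three technical proofs are deferred to Appendix A.

## 1.1 Statement of the problem

Let $D=\{1,\dots,2^L\}^d$ and $b=2^d$. We observe
$$y(t)=\mu(t)+\epsilon(t),\qquad t\in D,$$
where $\mu\ge0$ and the $\epsilon(t)$ are independent $N(0,1)$. The support of $\mu$ is $D_1$. A set $A$ is *null* if it misses $D_1$, and its *mass* is $\mu(A)=\sum_{t\in A}\mu(t)$. A dyadic cube has *level* $j$ if its side is $2^j$. For $j\ge1$ it has $b$ children.

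Fix $0\le q\le L$. A *procedure at resolution $q$* reports pairwise disjoint cubes of side $2^q$. Their positions may depend on the data and need not be dyadic. As in [8], a reported region is false when it is null. Some restriction on size is necessary, since reporting all of $D$ would otherwise find every nonzero signal without error.

**Key notation.**

- $R$ is the number of reported cubes, and $V$ is the number of those that are null.
- $\mathrm{FDR}=\mathbb E[V/(R\vee1)]$. A procedure is *valid* if $\mathrm{FDR}\le\alpha$ for every $\mu\ge0$.
- $\mathrm{Miss}$ is the mass outside the reported cubes.
- If $\mu=h_1+\dots+h_K$, the *average power* [8, §2.4] is the expected fraction of the components $h_k$ whose support meets a reported cube.

For $q=0$ this is support recovery under pointwise FDR control. When $2^q$ is the width of a component, each component can account for at most $b$ discoveries, and the unit of inference is the component.

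We write $\mathbb E_0$ for expectation under $\mu=0$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$.

## 1.2 Main results

For $\mu\ne0$, define
$$H_j=q+\#\{\text{non-null dyadic cubes of level at least }j\},\qquad M_q=\Big(\sum_{j=0}^q H_j^{-2}b^{-j}\Big)^{-1/2}.$$
These quantities depend on $\mu$ only through its support.

**Theorem 1.1** (Every signal). *For every $q$ and $\alpha\in(0,1)$, the cascade procedure of Chapter 2 is valid. For every nonzero $\mu\ge0$, it satisfies*
$$\mathbb E(\mathrm{Miss})\le C\log(e/\alpha)\,M_q .$$

No connectivity, separation, sparsity or minimum amplitude is assumed.

To discuss optimality we group shapes by their box counts. A *profile* is a sequence $N=(N_0,\dots,N_\ell)$ with $N_\ell=1$ and $N_{j-1}/N_j\in\{2,\dots,b\}$. We put $N_j=1$ for $j>\ell$. A set *has profile* $N$ if, for every $j$, it can be covered by $N_j$ cubes of side $2^j$. Thus the dimension allowed by a profile can vary between $1$ and $d$ from scale to scale.

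Let $\mathcal M(K,N)$ be the class of signals $h_1+\dots+h_K$ in which each $h_k\ge0$ has a support with profile $N$. Define
$$\Lambda=\log\frac{|D|}{K2^{\ell d}},\qquad m_q=\Big(\sum_{j=0}^q (N_j+\Lambda)^{-2}\,b^{-j}\Big)^{-1/2}.\tag{1.2.1}$$
The parameter $\Lambda$ measures sparsity. The next result identifies $m_q$ as the critical mass of a component.

**Theorem 1.2** (Every profile). *Let $0\le q\le\ell$ and $\Lambda\ge1$.*

*(a) If $K\Lambda\ge\ell$, the cascade procedure satisfies $\mathbb E(\mathrm{Miss})\le C\log(e/\alpha)Km_q$ throughout $\mathcal M(K,N)$. If, in addition, each component has mass at least $M$, its average power is at least $1-C\log(e/\alpha)\,m_q/M$.*

*(b) For each $\eta>0$ there are $c,\Lambda_0>0$, depending only on $d$ and $\eta$, with the following property. Suppose $\Lambda_0\le\Lambda\le N_0$ and $0<M\le c\,m_q$. For every valid procedure at resolution $q$, there is a signal in $\mathcal M(K,N)$, with all components of mass $M$, for which*
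$$\mathbb E(\mathrm{Miss})\ge(1-\alpha-\eta)KM .$$
*If $q=\ell$, the signal can be chosen so that the average power is at most $\alpha+\eta$.*

Take $\alpha\le1/2$ and $\eta=1/4$. Under the conditions of both parts,
$$c\,Km_q\ \le\ \inf_{\text{valid}}\ \sup_{\mathcal M(K,N)}\mathbb E(\mathrm{Miss})\ \le\ C\log(e/\alpha)\,Km_q .$$
The procedure attaining the upper bound knows neither $K$ nor $N$.

**Example: components of dimension $s$.** Fix $s\in[1,d]$ and take $N_j=2^{\lceil s(\ell-j)\rceil}$. Write $k=N_0$, and suppose $1\le\Lambda\le k$. Put
$$\rho=\min\{2^q,\ (k/\Lambda)^{1/s}\}.$$
The terms of (1.2.1) with $N_j<\Lambda$ decay geometrically, so $k^2m_q^{-2}\asymp\sum_{1\le 2^j\le\rho}2^{(2s-d)j}$. With constants depending on $s$ and $d$, the critical amplitude $a^*=m_q/k$ is
$$a^*\asymp\begin{cases}\rho^{-(s-d/2)}, & s>d/2,\\ (\log 2\rho)^{-1/2}, & s=d/2,\\ 1, & s<d/2.\end{cases}\tag{1.2.2}$$

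| Profile | Support recovery ($q=0$) | Discovery of components ($q=\ell$) |
|---|---|---|
| Solid regions | $1$ | $(\Lambda/k)^{1/2}$ |
| Sheets in $d=3$ | $1$ | $(\Lambda/k)^{1/4}$ |
| Filaments in $d=2$, sheets in $d=4$ | $1$ | $(\log(2k/\Lambda))^{-1/2}$ |
| Filaments in $d\ge3$ | $1$ | $1$ |

Over these classes, as $k/\Lambda\to\infty$, discovery succeeds at a smaller order of amplitude than support recovery exactly when $s\ge d/2$.

The classes allow perforated and disconnected supports, and the proof of Theorem 1.2(b) uses them. Away from the critical dimension, ordinary surfaces are just as hard to discover. For an integer $1\le s<d$, a *Lipschitz sheet* is a lattice translate of
$$\{(x,\lfloor f(x)\rfloor):x\in\{1,\dots,2^\ell\}^s\},$$
where $f:\mathbb R^s\to\mathbb R^{d-s}$ is 1-Lipschitz in the supremum norms. It has $k=2^{s\ell}$ sites and profile $N_j=k2^{-sj}$, so Theorem 1.2(a) applies to it.

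**Theorem 1.3** (Lipschitz sheets). *Let $s\ne d/2$ and $q=\ell$. For each $\eta>0$ there are $c,\Lambda_0>0$, depending only on $d$ and $\eta$, with the following property. Suppose $\Lambda_0\le\Lambda\le k$ and*
$$0<a\le c\,\min\{1,(\Lambda/k)^{1-d/(2s)}\}.$$
*Then every valid procedure has average power at most $\alpha+\eta$ for some signal equal to $a$ on $K$ disjoint Lipschitz sheets and to zero elsewhere.*

## 1.3 Literature review

We group earlier work by the question it addresses.

**Error control.** The methods in [16, 8] rest on a Poisson model for false clusters. Cheng and Schwartzman [7] obtain asymptotic FDR control and power consistency for peaks of smooth random fields. Nguyen and Fithian [13] give finite-sample control under a known dependency graph. Our use of cubes of one size makes validity comparatively easy. The difficulty here is power.

**Optimal power for simple shapes.** Sharp multiple testing boundaries are known for unstructured sparse sequences [1]. Davis and Walther [9] obtain optimal constants for changepoints under FDR control in certain regimes. Scan statistics are optimal for detecting rectangles [18] and thick clusters [2], and Wang and Zheng [19] study minimax estimation of spatial anomaly regions. Several of these results give exact constants, which ours do not.

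**Thin and irregular shapes.** The closest work concerns testing the global null. Arias-Castro, Candès, Helgason and Zeitouni [3] found the contrast between planar paths and paths in higher dimensions. Arias-Castro and Grimmett [4] analyze tests based on cluster size. Arias-Castro, Candès and Durand [2] determine detection rates for curves and bands within logarithmic factors. They note that they could not extend their nonparametric lower bound to surfaces. Theorem 1.3 treats surfaces in the Lipschitz category, which is rougher than the one they consider.

Chatterjee and Zeitouni [6], using ideas from directed polymers [12], detect a planar path of length $n$ with unknown starting point at amplitude $C/\sqrt{\log n}$. The logarithmic upper rate for planar filaments therefore goes back to [3, 6]. Their repeated use of quadratic statistics across scales also inspired our smoother. What we add is a bound for every support and every resolution, its attainment by one FDR-controlling procedure, and matching lower bounds for the profiles above.

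**Other literature.** Our thinning step is penalized pruning of a dyadic tree, as in [10]. The weights in Section 2.3 combine the Soft-Bayes update [14] with the mixing of past posteriors [5]. The selection rule is the e-BH rule of Wang and Ramdas [20], with a data-dependent normalization.

# Chapter 2. The Cascade Procedure

### Chapter outline

Sections 2.1 and 2.2 describe smoothing and thinning. Section 2.3 gives the selection rule and proves that it is valid. Section 2.4 proves the bound on missed mass.

## 2.1 Smoothing

Averaging over a large cube dilutes a thin signal. We counter this by averaging one level at a time and applying a slightly convex function after each step.

Let $\theta_*\le1/100$ be a small absolute constant, fixed in Appendix A. Take $\theta\in[0,\infty)^q$ with $\|\theta\|_2\le\theta_*$, and let $g(x)=\log(1+e^x)$. Start with $X_{\{t\}}=y(t)$. For a dyadic cube $Q$ of level $1\le j\le q$, set
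$$S_Q=b^{-1/2}\sum_{P\text{ child of }Q}X_P,\qquad X_Q=\varphi_j(S_Q),$$
where
$$\varphi_j(x)=x+\theta_j\big[g(x)-x\,\mathbb E_0g'(S_Q)-\mathbb E_0g(S_Q)\big].$$
The two null expectations depend only on $d$, $j$ and $\theta$. Each $X_Q$ uses only the data in $Q$, and $\mathbb E_0X_Q=0$.

Write $u_Q=\mathbb EX_Q$ and $\bar u_Q=\mathbb ES_Q$ for the means under $\mu$. Let $\psi(x)=x^2/(1+x)$.

**Proposition 2.1.** *There is an absolute constant $c_1\in(0,1]$ such that, for every $\mu\ge0$ and every dyadic cube $Q$ of level $j\le q$:*

*(a) $\mathbb E_0e^{X_Q}\le e^4$;*

*(b) $u_Q\ge0$, and $u_Q\ge\bar u_Q+c_1\theta_j\psi(\bar u_Q)$ if $j\ge1$;*

*(c) $\operatorname{Var}(X_Q)\le2+u_Q$.*

The proof is in Appendix A. The gain in (b) is of first order in $\theta_j$, whereas controlling the noise requires only a bound on $\sum\theta_j^2$. This difference lets weak evidence from many scales accumulate.

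The best $\theta$ depends on the unknown shape, so we use a finite family $\Theta$. Take a maximal $1/2$-separated subset of the nonnegative part of the unit sphere in $\mathbb R^q$, and multiply it by $\theta_*$. The usual volume bound and maximality give
$$|\Theta|\le5^q,\qquad \max_{\theta\in\Theta}\langle\theta,z\rangle\ge\tfrac12\theta_*\|z\|_2\quad\text{for all }z\in[0,\infty)^q.\tag{2.1.1}$$
For $q=0$, $\Theta$ consists of the empty vector.

## 2.2 Thinning

Let $Q$ have level $q$. A *tree* in $Q$ is a collection $\mathcal T$ of dyadic subcubes that contains $Q$ and contains the parent of each of its other members. Its *leaves* are the members with no child in $\mathcal T$. Define
$$T_Q(\theta)=\max_{\mathcal T}\Big\{\sum_{P\text{ leaf of }\mathcal T}X_P-\kappa|\mathcal T|\Big\},\qquad\kappa=b+5.$$
This is a cluster mass statistic with a charge for describing the cluster.

There are at most $2^{bn}$ trees with $n$ members, since a tree is determined by listing the children retained by each member. The leaves are disjoint, so their statistics are independent. Proposition 2.1(a) gives
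$$\mathbb E_0e^{T_Q(\theta)}\le\sum_{n\ge1}2^{bn}e^{(4-\kappa)n}\le1.\tag{2.2.1}$$

## 2.3 Selection and FDR control

A Bonferroni correction would charge each cube separately for its location. We instead pass weight from promising cubes to their successors, so that nearby cubes share this cost.

List the dyadic cubes of level $q$ as $Q_1,\dots,Q_I$ in depth-first order. The cubes inside any larger dyadic cube are then consecutive. Let $\pi(n)=1/(2n(n+1))$, so that $\sum_{n\ge1}\pi(n)=1/2$.

> **Cascade procedure.**
>
> (i) Compute $Y_i(\theta)=\exp(T_{Q_i}(\theta)/2)$ for all $i$ and all $\theta\in\Theta$.
>
> (ii) Put $v_0(\theta)=1/|\Theta|$. For $i=1,\dots,I$, compute
> $$w_i(\theta)=\sum_{i'=0}^{i-1}\pi(i-i')\,v_{i'}(\theta),\qquad e_i=\sum_{\theta\in\Theta}w_i(\theta)Y_i(\theta),$$
> $$v_i(\theta)=\frac{w_i(\theta)}2\Big(1+\frac{Y_i(\theta)}{1\vee e_i}\Big).$$
>
> (iii) Put $W=1+\sum_{i,\theta}w_i(\theta)$, and sort the scores as $e_{(1)}\ge\dots\ge e_{(I)}$. Let $R$ be the largest $k$ with $e_{(k)}\ge5W/(\alpha k)$, or zero if there is none.
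>
> (iv) Report the $R$ cubes with the largest scores.

Each $T_Q$ can be computed by dynamic programming. Given the null expectations defining $\varphi_j$, the number of arithmetic operations is polynomial in $|D|$ for fixed $d$.

**Proposition 2.2** (Control). *The cascade procedure is valid. If $n$ of the cubes $Q_i$ are non-null, then $\mathbb EW\le n+2$.*

*Proof.* Write $w_i=\sum_\theta w_i(\theta)$ and $v_i=\sum_\theta v_i(\theta)$. Then $v_0=1$ and $v_i=(w_i+\min(1,e_i))/2$. By induction, $w_i\le1/2$ and $v_i\le1$.

Let $\mathcal F_i$ be generated by the data in $Q_1,\dots,Q_i$. The weights $w_i(\theta)$ are $\mathcal F_{i-1}$-measurable. If $Q_i$ is null, (2.2.1) and Minkowski's inequality give
$$\mathbb E(e_i^2\mid\mathcal F_{i-1})\le w_i^2,\qquad \mathbb E(e_i\mid\mathcal F_{i-1})\le w_i.$$
In particular $\mathbb Ev_i\le\mathbb Ew_i$ for null cubes. Therefore
$$\mathbb E\sum_iw_i\le\tfrac12\,\mathbb E\sum_{i\ge0}v_i\le\tfrac12\Big(1+n+\mathbb E\sum_iw_i\Big),$$
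which proves $\mathbb EW\le n+2$.

Every reported cube has $e_i\ge5W/(\alpha R)$. Hence
$$\frac V{R\vee1}\le\frac\alpha5\cdot\frac{\sum_{i\text{ null}}e_i}{W}.\tag{2.3.1}$$
Let $\delta_i=e_i-\mathbb E(e_i\mid\mathcal F_{i-1})$ for null cubes, and $\delta_i=0$ otherwise. Put $W_i=1+w_1+\dots+w_i$. The martingale $Z_i=\sum_{i'\le i}\delta_{i'}/W_{i'}$ satisfies
$$\mathbb EZ_I^2\le\mathbb E\sum_i\frac{w_i}{W_i^2}\le\mathbb E\sum_i\Big(\frac1{W_{i-1}}-\frac1{W_i}\Big)\le1.$$
Doob's inequality gives $\mathbb E\max_i|Z_i|\le2$. Summation by parts gives
$$\sum_i\delta_i=W_IZ_I-\sum_{i<I}(W_{i+1}-W_i)Z_i\le2W\max_i|Z_i|.$$
Since $\sum_{i\text{ null}}e_i\le W+\sum_i\delta_i$, the last ratio in (2.3.1) has expectation at most $5$. □

## 2.4 Power

The argument has two steps. The selection rule leaves little evidence unreported, and a set carrying little evidence must carry little mass.

**Proposition 2.3** (Unreported evidence). *Let $\mathcal U$ be the collection of non-null cubes $Q_i$ that are not reported. For every $\theta\in\Theta$,*
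$$\mathbb E\sum_{Q\in\mathcal U}T_Q(\theta)_+\le C\log(e/\alpha)\,H_q.$$

*Proof.* Let $i_1<\dots<i_n$ index the non-null cubes, and put $i_0=0$. Keeping one term in the definition of $w_{i_k}(\theta)$ gives
$$v_{i_k}(\theta)\ge v_{i_{k-1}}(\theta)\,\frac{\pi(i_k-i_{k-1})}2\,\max\Big(1,\frac{Y_{i_k}(\theta)}{1\vee e_{i_k}}\Big).$$
Multiply these inequalities and use $v_{i_n}(\theta)\le1$. This yields
$$\sum_{k=1}^n\Big(\tfrac12T_{Q_{i_k}}(\theta)-\log_+e_{i_k}\Big)_+\le\log|\Theta|+\sum_{k=1}^n\log\big(8(i_k-i_{k-1})^2\big).\tag{2.4.1}$$

Let $l_k\ge1$ count the dyadic cubes that contain $Q_{i_k}$ but none of $Q_{i_1},\dots,Q_{i_{k-1}}$. For $k\ge2$, the ancestor of $Q_{i_k}$ at level $q+l_k$ contains $Q_{i_{k-1}}$. Thus $i_k-i_{k-1}\le b^{l_k}$, and this bound also holds for $k=1$. Each non-null dyadic cube of level at least $q$ is counted once, so $\sum_kl_k=H_q-q$. As $\log|\Theta|\le q\log5$, the right side of (2.4.1) is at most $CH_q$.

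The $k$th largest score in $\mathcal U$ has overall rank at least $k$ and greater than $R$. It is therefore less than $5W/(\alpha k)$. It follows that
$$\sum_{Q_i\in\mathcal U}\log_+e_i\le\sum_{k=1}^n\Big(\log\frac5\alpha+\log\frac nk+\log_+\frac Wn\Big)\le n\log\frac5\alpha+n+W.$$
Combine this with (2.4.1), using $\mathbb EW\le n+2$ and $1\le n\le H_q$. □

**Proposition 2.4** (Mass produces evidence). *There are a level $j\le q$ and a vector $\theta\in\Theta$, depending only on $D_1$ and $q$, such that every collection $\mathcal P$ of non-null dyadic cubes of level $j$ satisfies*
$$\mu\Big(\bigcup\mathcal P\Big)\le C\,M_q\max\Big(1,\ \frac1{H_j}\sum_{P\in\mathcal P}u_P\Big).$$

*Proof.* Put $C_0=16/(c_1\theta_*)$, $m=C_0M_q$, and $z_i=m/(H_ib^{i/2})$. Then $\sum_{i=0}^qz_i^2=C_0^2$.

If $z_0\ge1$, take $j=0$. The claim holds because $u_{\{t\}}=\mu(t)$ and $m\ge H_0$.

Otherwise $\|(z_1,\dots,z_q)\|_2\ge C_0/2$. By (2.1.1), some $\theta\in\Theta$ satisfies
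$$\sum_{i=1}^q\theta_iz_i\ge\theta_*C_0/4=4/c_1.$$
Let $F_i(x)=x+c_1\theta_i\psi(x)$. On $[0,\infty)$ this function is increasing and convex, and $F_i(0)=0$. Define amplification factors by
$$A_0=1,\qquad A_iz_i=F_i(A_{i-1}z_i).$$

We claim that $A_jz_j\ge1$ for some $j\le q$. If not, then $A_{i-1}z_i\le A_iz_i<1$ for each $i$, so $A_i/A_{i-1}\ge1+c_1\theta_iA_{i-1}z_i/2$. Using $x/(1+x)\ge x/2$ on $[0,1]$, we get
$$\frac1{A_{i-1}}-\frac1{A_i}\ge\frac{c_1\theta_iz_i}4.$$
Summing gives $1-1/A_q\ge1$, which is impossible. Fix a level $j$ with $A_jz_j\ge1$.

It remains to treat a collection $\mathcal P$ of mass $tm$ with $t\ge1$. For $i\le j$, let $U_i$ be the sum of $u_P$ over the non-null dyadic cubes of level $i$ inside $\bigcup\mathcal P$. We show by induction that
$$U_i\ge tA_iz_iH_i.$$
For $i=0$, both sides equal $tm$.

At level $i\ge1$ there are at most $H_i$ cubes in the sum. Null children have mean zero, so the values $\bar u_P$ of these cubes add up to
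$$b^{-1/2}U_{i-1}\ge tA_{i-1}z_iH_i.$$
Pad this list with zeros to length $H_i$. Proposition 2.1(b), Jensen's inequality and $F_i(tx)\ge tF_i(x)$ give
$$U_i\ge H_iF_i(tA_{i-1}z_i)\ge tA_iz_iH_i.$$
This completes the induction. At $i=j$ it gives $t\le U_j/H_j$, as required. □

**Proof of Theorem 1.1.** Validity is Proposition 2.2. Take the deterministic $j$ and $\theta$ of Proposition 2.4. Let $\mathcal P$ be the collection of non-null dyadic cubes of level $j$ that lie outside the reported region. Its mass is $\mathrm{Miss}$.

Within each $Q\in\mathcal U$, form the tree whose leaves are the members of $\mathcal P$ with $X_P>0$, if there are any. Together these trees have at most $H_j$ members. Therefore
$$\sum_{P\in\mathcal P}(X_P)_+\le\sum_{Q\in\mathcal U}T_Q(\theta)_++\kappa H_j.$$

For every cube $P$,
$$u_P\le2(X_P)_++u_P\mathbb 1\{X_P<u_P/2\}.$$
The last term has expectation at most $6$. This is trivial if $u_P\le6$. Otherwise Chebyshev's inequality and Proposition 2.1(c) bound it by $4(2+u_P)/u_P\le6$.

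Sum the first term over $\mathcal P$ and the second over all non-null cubes of level $j$. Proposition 2.3 and $H_q\le H_j$ then give
$$\mathbb E\sum_{P\in\mathcal P}u_P\le C\log(e/\alpha)\,H_j.$$
Proposition 2.4 holds for every collection, so it applies to the random collection $\mathcal P$. Taking expectations proves the theorem. □

**Proof of Theorem 1.2(a).** A cube of side $2^i$ meets at most $b$ dyadic cubes of level $i$. Hence at most $\min(bKN_i,|D|b^{-i})$ cubes of level $i$ are non-null.

Fix $j\le q$. Levels $j$ through $\ell$ contribute at most $2bKN_j$ to $H_j$. At most $\Lambda/\log b$ levels above $\ell$ have $|D|b^{-i}>K$, and each contributes at most $bK$. The remaining levels contribute at most $2K$ in total. Since $q\le\ell\le K\Lambda$, we obtain $H_j\le CK(N_j+\Lambda)$.

Thus $M_q\le CKm_q$, and Theorem 1.1 gives the first claim. The second follows because each component that is missed entirely contributes at least $M$ to $\mathrm{Miss}$. □

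# Chapter 3. Limits on Power

### Chapter outline

Section 3.1 reduces bounds on power to a second moment calculation. Section 3.2 applies the reduction to random Cantor sets, and Section 3.3 applies it to random Lipschitz sheets.

## 3.1 From second moments to FDR

Consider $n$ groups of $\nu$ *slots* each. The slots are disjoint dyadic cubes of one common level, which is at least $q$. Independently in each group, choose a slot uniformly and place in it a translated copy of a random signal $h\ge0$. The signal is zero elsewhere.

Assume that at most $\sigma$ disjoint cubes of side $2^q$ can meet the support of $h$. Assume also that $\mathbb Ee^{\langle h,h'\rangle}\le B$, where $h'$ is an independent copy of $h$.

**Proposition 3.1.** *For any valid procedure at resolution $q$ and any $0<\eta\le1/2$, the expected fraction of occupied slots that meet a reported cube is at most*
$$\alpha+3\eta+\Big(\frac{b\sigma B}{\eta^2\nu}\Big)^{1/2}.$$

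*Proof.* There are at most $n\sigma$ true discoveries. On the event $R>n\sigma/\eta$, the false discovery proportion exceeds $1-\eta$. By validity, this event has probability at most $\alpha/(1-\eta)\le\alpha+2\eta$.

On its complement, the reported cubes meet at most $bn\sigma/\eta$ slots. So at most $\eta n$ groups have more than $\sigma'=b\sigma/\eta^2$ of their slots met.

Fix a group. Condition on the data outside it and on any randomization used by the procedure. These are independent of the signal and data inside the group. Let $A$ be the set of its slots that are met, replaced by the empty set if there are more than $\sigma'$.

Let $\mathcal L_i$ be the likelihood ratio, against pure noise, of the group's data given that slot $i$ is occupied. Then $\mathbb E_0\mathcal L_i^2=\mathbb Ee^{\langle h,h'\rangle}\le B$. By Cauchy–Schwarz, the probability that the occupied slot belongs to $A$ is
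$$\frac1\nu\,\mathbb E_0\sum_{i\in A}\mathcal L_i\le\frac{\sqrt{\sigma'}\sqrt{\nu B}}{\nu}=\Big(\frac{\sigma'B}{\nu}\Big)^{1/2}.$$
Adding the three contributions proves the claim. □

If two cubes of the same side meet, the second contains a corner of the first. We may therefore take $\sigma=bn'$ whenever $n'$ cubes of side $2^q$ cover the support of $h$.

## 3.2 Random Cantor sets

Given a profile $N$, define a random subset $\mathcal C_j$ of a dyadic cube of level $j$ recursively. For $j=0$ it is the single site. For $j\ge1$, choose $N_{j-1}/N_j$ children uniformly without replacement, and put an independent copy of $\mathcal C_{j-1}$ in each. Thus $|\mathcal C_j|=N_0/N_j$.

**Proposition 3.2.** *Let $a>0$ and $\zeta_j=aN_0/(N_jb^{j/2})$. If $\sum_{j\le J}\zeta_j^2\le1/(8b)$, then independent copies satisfy*
$$\mathbb E\exp\big(a^2|\mathcal C_j\cap\mathcal C'_j|\big)\le1+4\zeta_j^2\qquad\text{for all }j\le J+1.$$

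The proof is in Appendix A.

**Proof of Theorem 1.2(b).** We may assume $\eta\le1/2$, and it suffices to prove the result with $4\eta$ in place of $\eta$. Take $\Lambda_0>1$. Let $J$ be the largest $j\le q$ with $N_j\ge\Lambda$, which exists because $N_0\ge\Lambda$. For $M\le c\,m_q$, (1.2.1) gives
$$\sum_{j\le J}\frac{M^2}{N_j^2b^j}\le4c^2.\tag{3.2.1}$$

*Case 1: $J<q$.* Here we hide the location of each component. Form $K$ groups of $\nu=\lfloor e^\Lambda\rfloor$ slots of level $\ell$.

Within a slot, select children deterministically, in the numbers prescribed by $N$, down to level $J+1$. Put independent copies of $\mathcal C_{J+1}$ in the resulting $N_{J+1}$ cubes. Let $h$ equal $a=M/N_0$ on their union. Then $h$ has mass $M$, and its support has profile $N$.

For small $c$, Proposition 3.2 applies by (3.2.1). Since $N_{J+1}<\Lambda$ and $\zeta_{J+1}^2\le b\zeta_J^2\le1/8$, we may take
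$$B=e^{\Lambda/2},\qquad\sigma=bN_q\le b\Lambda.$$
For large $\Lambda_0$, the last term in Proposition 3.1 is at most $\eta$. Averaged over the prior, the average power is therefore at most $\alpha+4\eta$. The same bound holds for some fixed signal, which then has $\mathbb E(\mathrm{Miss})\ge(1-\alpha-4\eta)KM$. This case includes $q=\ell$, because $N_\ell=1<\Lambda$.

*Case 2: $J=q$.* Here we hide the pieces of each component. Choose an integer $p\ge1$ with $b^p\ge2b^2/\eta^4$. If $e^{\Lambda_0}\ge b^p$, then $D$ contains $K$ disjoint dyadic cubes of level $\max(\ell,q+p)$, one for each component.

Within each of these, select children deterministically according to $N$ down to level $q+p$. Each of the resulting $KN_{q+p}$ cubes is a group, whose $\nu=b^p$ slots are its dyadic subcubes of level $q$. Plant
$$h=a\mathbb 1_{\mathcal C_q},\qquad a=\frac{MN_q}{N_0N_{q+p}}.$$

Each component now has mass $M$. It meets $N_{q+p}\le N_j$ dyadic cubes at each level $j$ between $q$ and $q+p$, and $N_{q+p}N_j/N_q\le N_j$ at each level $j<q$. So its support has profile $N$.

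Since $aN_0\le b^pM$, Proposition 3.2 applies when $c$ is small in terms of $d$ and $\eta$. We may take $B=2$ and $\sigma=b$. By Proposition 3.1, the expected fraction of occupied slots that are met is at most $\alpha+4\eta$. All occupied slots have equal mass, so the bound on $\mathbb E(\mathrm{Miss})$ holds on average over the prior, and hence for some fixed signal. □

## 3.3 Random Lipschitz sheets

**Proposition 3.3.** *Let $1\le s<d$ be an integer with $s\ne d/2$, and let $0\le J\le\ell$. Put $\Gamma=\max(1,2^{J(2s-d)})$. There is a random Lipschitz sheet $\mathcal C$ inside a cube of side $2^\ell$ such that, whenever $a^2\Gamma\le c$, independent copies satisfy*
$$\log\mathbb E\exp\big(a^2|\mathcal C\cap\mathcal C'|\big)\le Ca^2\Gamma\,2^{s(\ell-J)}.$$

The proof is in Appendix A.

**Proof of Theorem 1.3.** Take $\Lambda_0>1$, and let $J$ be the smallest level with $k2^{-sJ}<\Lambda$. Then $J\le\ell$ and $2^J\asymp(k/\Lambda)^{1/s}$. Decreasing the constant in the theorem makes $a^2\Gamma$ as small as we wish. Proposition 3.3 therefore allows $B=e^{\Lambda/2}$ for $h=a\mathbb 1_{\mathcal C}$.

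Apply Proposition 3.1 with $K$ groups, $\nu=\lfloor e^\Lambda\rfloor$ and $\sigma=b$. The conclusion follows as in Case 1 above. □

# Chapter 4. Conclusion

## 4.1 Summary

Under the conditions of Theorem 1.2, the sum (1.2.1) determines the mass at which a component can be found. It shows how the three features of the problem interact. Shape determines the terms, sparsity suppresses the scales at which a component has fewer than $\Lambda$ pieces, and the required resolution removes the scales above $q$. One procedure attains this rate for all the profiles at once, and it controls the FDR for every nonnegative signal.

## 4.2 Future directions

Our results concern rates. The constants in the procedure were chosen for the proofs, and we make no claim about its performance at practical sample sizes. The upper and lower bounds differ by a factor $\log(e/\alpha)$. The lower bound also excludes components with fewer than $\Lambda$ sites.

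At $s=d/2$, Theorem 1.2 determines the rate for the full box-counting class, but we have not determined it for the smaller class of Lipschitz sheets. Correlated noise, and noise of unknown distribution, remain to be treated.

# Appendix A. Proofs

We use three standard tools.

- **Gaussian inequalities.** For a smooth Lipschitz function $f$ of a standard Gaussian vector, $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ (Poincaré), and $\mathbb Ee^{f-\mathbb Ef}\le\mathbb E\exp(\pi^2|\nabla f|^2/8)$ (Maurey–Pisier [15]).
- **Harris's inequality.** Two square-integrable, coordinatewise increasing functions of independent variables have nonnegative covariance.
- **Sub-Gaussian norms.** Let $\tau(Z)$ be the least $\tau\ge0$ such that $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$. It is subadditive and bounds $\mathbb E|Z-\mathbb EZ|$. Averaging $b$ independent copies divides it by $\sqrt b$. By its equivalence with the Orlicz norm of $Z-\mathbb EZ$ [17, §2.5–2.6], the bound $|Z'|\le x|Z|$ implies $\tau(Z')\le Cx(\tau(Z)+|\mathbb EZ|)$, with $C$ absolute.

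**Proof of Proposition 2.1.** For $t\in Q$, let $Q_i(t)$ be the dyadic cube of level $i$ containing $t$. By the chain rule,
$$\frac{\partial X_Q}{\partial y(t)}=b^{-j/2}\omega_Q(t),\qquad\omega_Q(t)=\prod_{i=1}^j\varphi_i'(S_{Q_i(t)}).$$
Each $\varphi_i'$ is increasing and takes values in $[1-\theta_i,1+\theta_i]$. Hence $X_Q$, $S_Q$ and all their first partial derivatives are increasing in $y$. Also $|\nabla X_Q|^2$ is the average of $\omega_Q^2$ over $Q$.

*(a)* Work under $\mu=0$. Let $G_Q$ be the average of $\omega_Q^4$ over $Q$, and put $\gamma_j=\mathbb E_0G_Q$ and $\tau_j=\tau(G_Q)$. Thus $\gamma_0=1$ and $\tau_0=0$. For $j\ge1$ we have
$$G_Q=\bar G\,\xi^4,\qquad\xi=\varphi_j'(S_Q),$$
where $\bar G$ is the average of the independent values $G_P$ over the children of $Q$.

By construction, $\mathbb E_0\xi=1$ and $|\xi-1|\le\theta_j$. Therefore $|\xi^4-1|\le5\theta_j$ and $\mathbb E_0\xi^4\le1+7\theta_j^2$. It follows that
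$$\gamma_j=\gamma_{j-1}\mathbb E_0\xi^4+\mathbb E_0\big[(\bar G-\gamma_{j-1})(\xi^4-1)\big]\le\gamma_{j-1}(1+7\theta_j^2)+5\theta_j\tau_{j-1}.$$
Writing $G_Q=\bar G+\bar G(\xi^4-1)$ also gives, for an absolute constant $C_1$,
$$\tau_j\le\tau_{j-1}/\sqrt2+C_1\theta_j(\tau_{j-1}+\gamma_{j-1}).$$

Suppose $\gamma_i\le2$ for all $i<j$. If $C_1\theta_*\le0.04$, then $\tau_i\le\frac34\tau_{i-1}+2C_1\theta_i$ for $1\le i\le j$. Taking $\ell^2$ norms gives $(\sum_{i\le j}\tau_i^2)^{1/2}\le8C_1\theta_*$. By Cauchy–Schwarz,
$$\gamma_j\le1+\sum_{i\le j}(14\theta_i^2+5\theta_i\tau_{i-1})\le1+(14+40C_1)\theta_*^2.$$
Fix $\theta_*$ so small that this is at most $2$ and $C_1\theta_*\le0.04$. Induction now yields
$$\gamma_j\le2,\qquad\tau_j\le1\qquad\text{for all }j.\tag{A.1}$$

Since $|\nabla X_Q|^2\le(1+G_Q)/2$, the Gaussian inequalities give $\operatorname{Var}_0(X_Q)\le2$ and
$$\mathbb E_0e^{X_Q}\le\mathbb E_0e^{1+G_Q}\le e^{7/2}.$$

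*(b)* Monotonicity gives $u_Q\ge0$. For $j\ge1$, put
$$S=S_Q(\epsilon),\qquad\delta=S_Q(\epsilon+\mu)-S_Q(\epsilon)=\int_0^1\langle\nabla S_Q(\epsilon+x\mu),\mu\rangle\,dx.$$
Both are increasing functions of $\epsilon$. Moreover $\delta\ge0$ and $\mathbb E\delta=\bar u$, where $\bar u=\bar u_Q$. Convexity gives
$$\varphi_j(S+\delta)\ge\varphi_j(S+\bar u)+\varphi_j'(S+\bar u)(\delta-\bar u).$$
By Harris's inequality, the last term has nonnegative expectation. Thus
$$u_Q\ge\mathbb E\varphi_j(S+\bar u)=\bar u+\theta_j\,\mathbb E\big[g(S+\bar u)-g(S)-g'(S)\bar u\big].$$
The bracket equals $\int_0^{\bar u}(\bar u-x)g''(S+x)\,dx$, which is nonnegative. On $\{|S|\le2\}$ it is at least
$$g''(3)\,\bar u\min(1,\bar u)/2\ge g''(3)\,\psi(\bar u)/2.$$
Since $S$ is centered with variance at most $2$, this event has probability at least $1/2$. This proves (b) with $c_1=g''(3)/4$.

*(c)* Put $\Delta_Q=X_Q(\epsilon+\mu)-X_Q(\epsilon)$. Let $G_Q^*$ be the average over $t\in Q$ of
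$$\big(\omega_Q(t;\epsilon+\mu)/\omega_Q(t;\epsilon)\big)^4.$$
We claim that $G_Q^*\le1+\Delta_Q$ for every $\epsilon$. This is clear at level zero.

For the inductive step, take $S$ and $\delta$ as in (b). The values $G_P^*$ of the children have average at most $1+\delta/\sqrt b$. Also
$$\frac{\varphi_j'(S+\delta)}{\varphi_j'(S)}\le1+2\theta_j\min(1,\delta).$$
Since $\theta_j\le1/100$,
$$G_Q^*\le\Big(1+\frac\delta{\sqrt2}\Big)\big(1+10\theta_j\min(1,\delta)\big)\le1+0.99\,\delta\le1+\Delta_Q.$$
This proves the claim.

The arithmetic–geometric mean inequality now gives $|\nabla X_Q(\epsilon+\mu)|^2\le(G_Q(\epsilon)+G_Q^*)/2$. By Poincaré's inequality and (A.1), $\operatorname{Var}(X_Q)\le(3+u_Q)/2$. □

**Proof of Proposition 3.2.** Let $x_j=\mathbb E\exp(a^2|\mathcal C_j\cap\mathcal C_j'|)-1$. Then $x_0=e^{a^2}-1\le2\zeta_0^2$.

At level $j\ge1$, let $O\le b$ be the number of children chosen by both copies. Its mean is $(N_{j-1}/N_j)^2/b=\zeta_j^2/\zeta_{j-1}^2$. Independence within the children gives
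$$x_j=\mathbb E(1+x_{j-1})^O-1\le\frac{\zeta_j^2}{\zeta_{j-1}^2}\,x_{j-1}\,e^{bx_{j-1}}.$$
If $j\le J+1$ and $x_i\le4\zeta_i^2$ for all $i<j$, iterating this inequality yields
$$x_j\le2\zeta_j^2\exp\Big(4b\sum_{i<j}\zeta_i^2\Big)\le2e^{1/2}\zeta_j^2\le4\zeta_j^2.$$
The result follows by induction. □

**Proof of Proposition 3.3.** For $0\le j\le J$, put
$$\beta_j=\begin{cases}c_2\,2^{-(J-j)/(2d)},&s>d/2,\\ c_2\,2^{-j/(2d)},&s<d/2,\end{cases}$$
where $c_2=c_2(d)$ is small enough that $\sum_j\beta_j\le1/(2s)$.

Define independent *layers* $f_0,\dots,f_J$ as follows. At the points of $2^j\mathbb Z^s$, the values of $f_j$ are independent and uniform on $[0,\beta_j2^j]^{d-s}$. Between these points, interpolate multilinearly. Each $f_j$ is $s\beta_j$-Lipschitz. Thus $f=\sum_jf_j$ is 1-Lipschitz with values in $[0,2^{\ell-1}]^{d-s}$, and its sheet $\mathcal C$ fits in a cube of side $2^\ell$.

Condition on $\mathcal C'$ throughout. For $0\le j\le J+1$, put
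$$O_j=\mathbb E\big(|\mathcal C\cap\mathcal C'|\ \big|\ f_j,\dots,f_J\big).$$
Then $O_0=|\mathcal C\cap\mathcal C'|$, and $O_{J+1}$ is its mean.

At any base point $x$, one interpolation weight in each layer is at least $2^{-s}$. For $j\ge1$, use the corresponding uniform variable in layer $j-1$. Given the layers of index at least $j$, the probability that the two sheets agree above $x$ is then at most $C(\beta_{j-1}2^{j-1})^{-(d-s)}$.

Partition the base into half-open cells of the grid $2^j\mathbb Z^s$. For $j\le J$, the contribution of each cell to $O_j$ lies between $0$ and
$$t_j=C\,2^{j(2s-d)}\beta_j^{-(d-s)}.$$
For $j\ge1$ this follows from the preceding estimate and $\beta_{j-1}\asymp\beta_j$. For $j=0$ it is trivial. The same estimate gives $O_{J+1}\le Ct_J2^{s(\ell-J)}$. Since $|2s-d|\ge1$ and $(d-s)/(2d)<1/2$, summing a geometric series gives
$$\sum_{j\le J}t_j\le C\Gamma.$$

We now integrate out one layer at a time, using the coloring argument of [11]. Color the cells of side $2^j$ with $2^s$ colors according to the parities of their coordinates. Cells of one color share no corners, so their contributions to $O_j$ are independent given the higher layers. Apply Hölder's inequality across colors, and then $e^x\le1+x+x^2$ on $[0,1]$. Provided $\lambda\ge0$ and $2^s\lambda t_j\le1$, this gives
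$$\mathbb E\big(e^{\lambda O_j}\mid f_{j+1},\dots,f_J\big)\le\exp\big(\lambda(1+2^s\lambda t_j)\,O_{j+1}\big).$$

Set $\lambda_0=a^2$ and $\lambda_{j+1}=\lambda_j(1+2^s\lambda_jt_j)$. If $a^2\Gamma$ is small enough, then $2^{s+1}a^2\sum_jt_j\le1/2$. By induction $\lambda_j\le e^{1/2}a^2\le2a^2$ for all $j$, so the proviso holds at every step. Consequently
$$\log\mathbb Ee^{a^2O_0}\le2a^2O_{J+1}\le Ca^2\Gamma\,2^{s(\ell-J)}.$$
The bound is uniform in $\mathcal C'$, so it survives averaging over $\mathcal C'$. □
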